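\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\bbE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{Burn-in Cannot Be Amortized for Qsamples:\\ Nearly Tight Black-Box Lower Bounds for Quantum Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical Markov chain simulation pays for burn-in once and then keeps producing samples. Quantum simulated annealing prepares a ``qsample,'' the coherent encoding of a posterior distribution, in $\tilde O(\ell/\sqrt\delta)$ walk steps, where $\ell$ is the length of the shortest cooling schedule and $\delta$ is the spectral gap. It pays this price again for every copy. Can the price be lowered, or shared between copies?

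We show that in the black-box model it cannot, up to logarithmic factors. Take any partition function with finitely many energy levels, any $\delta\le10^{-4}$, and any integer $n$ above an absolute constant with $\log_2(\ell/\delta)\le n\le\ell/200$. We construct inference problems with exactly this partition function, gap at least $\delta$ at all temperatures, and a classical oracle, for which $k$ new qsamples require $\Omega(k\ell/\sqrt\delta)$ queries for all $k\le2^n$. This holds even given $2^n$ earlier qsamples and $2^n$ bits of classical advice, and $S$ qubits of advice save only $O(S/n)$ annealing runs. On the same problems a classical algorithm anneals once and then draws each sample with $O(n)$ queries.

We also bound the cost of converting one collection of qsamples into another from below by an earth mover's distance along the schedule, up to an additive $O(n)$ schedule steps per output. In particular, one qsample at every temperature of the schedule costs $\Omega(\ell^2/\sqrt\delta)$.
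\end{abstract}

\section{Introduction}

Simulated annealing is one of the few general-purpose sampling methods with a known quantum speedup. Wocjan and Abeyesinghe~\cite{wocjan} showed how to follow a cooling schedule of length $\ell$ using $\tilde O(\ell/\sqrt\delta)$ quantum walk steps, where $\delta$ bounds the spectral gaps of the Markov chains from below. Harrow and Wei~\cite{hw} showed how to find a short schedule along the way, by quantizing the adaptive method of \v{S}tefankovi\v{c}, Vempala and Vigoda~\cite{svv}. For Bayesian inference with prior $\Pi_0$ and negative log-likelihood $L\ge0$, their algorithm takes $\tilde O(\sqrt{\bbE_{\Pi_0}[L]/\delta})$ steps. Its output is the qsample $\ket{\Pi_1}=\sum_\theta\sqrt{\Pi_1(\theta)}\ket\theta$ of the posterior.

Harrow and Wei make two remarks that they do not prove. The first is that the dependence on the schedule length and on the gap is unlikely to improve. The second, following Montanaro~\cite{montanaro}, is that the no-cloning theorem forces each qsample to be rebuilt from the start, so that holding one qsample at every temperature takes about $\ell^2/\sqrt\delta$ steps. This second obstacle is the reason they introduce nondestructive amplitude estimation.

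The no-cloning theorem does not by itself imply such a cost. The qsample is determined by the input, which the algorithm can go on querying, and a first pass through the schedule might reveal enough to make later passes cheap. This does happen. Hamoudi, Tanasa and Sridhara~\cite{hts} recently applied the Harrow--Wei algorithm to spanning trees and found that a reusable data structure lowers the cost of $k$ qsamples to about $\sqrt k$ times the cost of one. Nor can we simply measure the output and bound the cost of classical sampling, because the interesting case is the one in which further classical samples are cheap.

We prove both remarks in the black-box model, for every partition function whose schedule is not too short. Table~\ref{tab} summarizes the results.

\begin{table}[h]\centering
\begin{tabular}{llll}
\toprule
\textbf{Task}&\textbf{Our Lower Bound}&\textbf{Upper Bound \cite{wocjan}}&\textbf{Classical Samples}\\
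\midrule
One qsample&$\Omega(\ell/\sqrt\delta)$&$\tilde O(\ell/\sqrt\delta)$&$O(\ell/\sqrt\delta)$\\
$k\le2^n$ further qsamples&$\Omega(k\ell/\sqrt\delta)$&$\tilde O(k\ell/\sqrt\delta)$&$O(\ell/\sqrt\delta+kn)$\\
One at each temperature&$\Omega(\ell^2/\sqrt\delta)$&$\tilde O(\ell^2/\sqrt\delta)$&$O(\ell/\sqrt\delta+\ell n)$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Query costs on the problems of Theorem~\ref{thm:main}. Here $\tilde O$ hides a factor $\log^2(k\ell)$, with $k$ the number of outputs. The last column is the cost for a classical algorithm to produce the corresponding classical samples. The parameter $n$ can be as small as $O(\log(\ell/\delta))$.}
\end{table}

\begin{theorem}[Informal statement of main results]\label{thm:main}
Let $\mu$ be a finitely supported distribution on $[0,\infty)$, and let $\ell$ be the length of the shortest cooling schedule for $Z(\beta)=\bbE_{L\sim\mu}e^{-\beta L}$. Suppose that
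\begin{equation}\label{eq:hyp}
0<\delta\le10^{-4},\qquad \max\{n_0,\log_2(\ell/\delta)\}\le n\le\ell/200,
\end{equation}
where $n$ is an integer and $n_0$ is an absolute constant. There is a black-box family of inference problems with partition function $Z$, at most $2^{70n}|\supp\mu|$ states, and gap at least $\delta$ at all temperatures, for which the following hold in the worst case whenever $m,k\le2^n$.
\begin{enumerate}
\item \emph{Copying.} An algorithm with $m$ copies of $\ket{\Pi_1}$, $2^n$ bits of classical advice, $S$ qubits of advice and $q$ queries produces $m+k$ copies with fidelity at most
$2^{\,S+2-n(k-200q\sqrt\delta/\ell)}$.
\item \emph{Moving.} Converting $m$ qsamples at given temperatures into $k$ qsamples at other given temperatures, with fidelity $1/2$, takes $\Omega((W-60nk)/\sqrt\delta)$ queries. Here $W$ is the least total number of schedule steps needed to bring each output from its own input or from the prior.
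\item \emph{Classical sampling.} After $\ell/\sqrt\delta$ initial queries, a classical algorithm draws $k$ independent samples, to total error $2^{-n}$, with $O(n)$ queries each.
\end{enumerate}
\end{theorem}

The formal statements are Theorems~\ref{thm:copy}, \ref{thm:move} and~\ref{thm:classical}. An admissible $n$ exists once $\ell$ exceeds a constant multiple of $\log(1/\delta)$. Since $Z$ is arbitrary, in this range no property of the partition function alone allows an algorithm to beat annealing along the shortest schedule by more than logarithmic factors.

The rest of the introduction covers related work and outlines the proof. Section~\ref{sec:geom} introduces a coordinate that measures schedule length. Section~\ref{sec:main} builds the hard instances and proves the main theorems, using a fact about random permutations that we establish in Section~\ref{sec:extra}. Section~\ref{sec:disc} gives applications, including the optimality of the bound $\tilde O(\sqrt{\bbE_{\Pi_0}[L]/\delta})$. Appendix~\ref{app} analyzes the Markov chains.

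\subsection{Related Work}

\begin{itemize}
\item \textbf{Eigenpath traversal}: The closest lower bound for one copy is due to Boixo and Somma~\cite{boixo}. They exhibit Hamiltonian paths whose final eigenstate takes time proportional to the path length divided by the gap. Their nondegenerate example ends in a classical string, so later copies are free. Our paths are Gibbs distributions of reversible chains with a prescribed partition function.

\item \textbf{Many copies of a state}: Tight bounds are known for states given by an amplitude oracle~\cite{hamoudi} and for spanning trees~\cite{hts}. In both cases the cost grows like $\sqrt k$. Ambainis, Magnin, Roetteler and Roland~\cite{amrr} prove a strong direct product theorem for state generation on independent inputs, whereas all our copies come from one input.

\item \textbf{Black-box no-cloning}: Aaronson~\cite{money} and Orsucci, Briegel and Dunjko~\cite{orsucci} bound the number of reflections about a state that are needed to copy it. Lutomirski~\cite{lut} studies the hardness of superpositions over graph components. These settings provide no annealing path to the state. In ours the state is easy to prepare, and the issue is the cost of each further copy.

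\item \textbf{Estimating partition functions}: The counting algorithm of~\cite{hw} was improved in~\cite{ch}, and quantum and classical lower bounds appear in~\cite{cn,guo}. We do not address that problem. In our instances $Z$ is known in advance.
\end{itemize}

\subsection{Technical Overview}

\subsubsection{Bayesian Inference as a Black-Box Problem}

An inference problem consists of a finite set $\Omega$, a prior $\Pi_0$ and a function $L:\Omega\to[0,\infty)$. For $\beta\in[0,1]$ let $\Pi_\beta=\Pi_0e^{-\beta L}/Z(\beta)$. The partition function depends only on the law $\mu$ of $L$ under $\Pi_0$, and so does the overlap
\[
\braket{\Pi_\alpha|\Pi_\beta}=\frac{Z((\alpha+\beta)/2)}{\sqrt{Z(\alpha)Z(\beta)}}.
\]
As in~\cite{hw}, a \emph{schedule} is a monotone sequence of inverse temperatures whose consecutive overlaps are at least $1/e$. Let $\ell(\alpha,\beta)$ be the least number of steps in a schedule from $\alpha$ to $\beta$, and let $\ell=\ell(0,1)$. Suppose we have reversible chains $M_\beta$ with stationary distributions $\Pi_\beta$ and gaps at least $\delta$. The result of~\cite{wocjan} is that a qsample can be moved along a schedule of $b$ steps, to error $\epsilon$, using $O(b\,\delta^{-1/2}\log^2(b/\epsilon))$ steps of the associated quantum walks~\cite{szegedy}.

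In our families $\Omega$, $\Pi_0$ and $\mu$ are known. The unknown input is a classical function that may be queried in superposition. Evaluating $L$, taking a step of $M_\beta$ and taking a step of its quantum walk each cost $O(1)$ queries, so our lower bounds also apply to these operations. \emph{Advice} is a string or a quantum state that may depend arbitrarily on the input. The \emph{fidelity} of an output $\rho$ with a target $\ket\psi$ is $\bra\psi\rho\ket\psi$, and the fidelity of an algorithm is its minimum over the family.

\subsubsection{Carrying Qsamples along the Schedule}

We first sort the states by energy and reparametrize them by Shtarkov's maximum-likelihood measure~\cite{shtarkov}. In this coordinate every $\Pi_\beta$ has width $O(1)$ and an isoperimetric constant of at least one, whatever $Z$ is, and its median travels a distance $\Theta(\ell)$. Cutting the coordinate into levels of width about $\sqrt\delta$ gives a path of length $\Theta(\ell/\sqrt\delta)$ on which the Metropolis chain has gap $\delta$.

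We then take many copies of this path, called columns, and join them at each level by a random expander. Each cell beyond the first few levels has a secret tag, and the oracle reveals the neighbors of a cell only when shown its tag. A classical sampler climbs one column and afterwards moves sideways.

Suppose the expander is replaced by a graph with many small components. The qsamples do not change. Measuring $k$ of them gives tags in $k$ different components, and each component has to be climbed separately. We prove this with Zhandry's compressed oracle~\cite{zhandry}, as used for hash chains in~\cite{cfhl}, and an exponential weight in the style of the multiplicative adversary method~\cite{spalek}.

To return to the expander we use the polynomial method, building on the expansion-testing bound of Ambainis, Childs and Liu~\cite{acl}. We need a version that preserves exponentially small probabilities, as Aaronson did for the collision problem~\cite{szk}. This step is where qsamples differ from classical samples. Fidelity with a pure state is the acceptance probability of a single test, so it is a low-degree polynomial in the graph. Distance from a product distribution need not be.

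Finally we remove the advice by two standard devices: quantum advice is replaced by the maximally mixed state~\cite{advice}, and one guess of the classical advice is reused over many runs, as in~\cite{bhnz}.

\section{Geometry of the Cooling Schedule}\label{sec:geom}

Let $E:[0,1]\to[0,\infty)$ be a nonincreasing step function whose law under the uniform measure is $\mu$. Define
\[
p_\beta(u)=\frac{e^{-\beta E(u)}}{Z(\beta)},\qquad \bar p(u)=\max_{\beta\in[0,1]}p_\beta(u),\qquad s(u)=\int_0^u\bar p,\qquad\Lambda=s(1).
\]
When $u$ has density $p_\beta$, the variable $s(u)\in[0,\Lambda]$ has density $r_\beta=p_\beta/\bar p>0$. Let $G_\beta$ be its distribution function and $s_\beta$ its median, and put $H_\beta=\min\{G_\beta,1-G_\beta\}$. Note that $\braket{\Pi_\alpha|\Pi_\beta}=\int\sqrt{r_\alpha r_\beta}$.

\begin{lemma}\label{lem:geom}
For all $\alpha,\beta\in[0,1]$:
\begin{enumerate}
\item[(a)] $H_\beta\le r_\beta\le1$ and $H_\beta(s)\le\frac12e^{-|s-s_\beta|}$;
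\item[(b)] $\bar p\le2$ on $[0,\frac12]$, $\ \frac12\le s_0\le1$, and $\Lambda-s_1\le1$;
\item[(c)] $\ell(\alpha,\beta)\le2|s_\alpha-s_\beta|+1$ and $|s_\alpha-s_\beta|\le6\,\ell(\alpha,\beta)$.
\end{enumerate}
In particular $\ell/2\le s_1\le\Lambda\le6\ell+2$.
\end{lemma}

\begin{proof}
(a) Fix $u$ and choose $\gamma$ with $p_\gamma(u)=\bar p(u)$. If $\gamma\ge\beta$, then $p_\beta/p_\gamma$ is nonincreasing, so
\[
\int_u^1p_\beta\le\frac{p_\beta(u)}{p_\gamma(u)}\int_u^1p_\gamma\le r_\beta(s(u)).
\]
If $\gamma\le\beta$, the same argument bounds $\int_0^up_\beta$. Thus $H_\beta\le r_\beta=|H_\beta'|$ almost everywhere. Integrating outward from the median gives the tail bound.

(b) Each $p_\gamma$ is a nondecreasing density, so it is at most $2$ on $[0,\frac12]$. Also $\bar p\ge p_0=1$. Hence $s_0=s(\frac12)\in[\frac12,1]$. Let $u_1$ be the median of $p_1$. Since $p_\gamma/p_1$ is nonincreasing, for $u\ge u_1$ we have $1\ge\int_0^{u_1}p_\gamma\ge p_\gamma(u)/(2p_1(u))$. So $\bar p\le2p_1$ on $[u_1,1]$, which gives $\Lambda-s_1\le1$.

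(c) Let $\alpha\le\beta$. The ratio $r_\beta/r_\alpha$ is nondecreasing, so $s_\alpha\le s_\beta$ and the total variation distance between the two laws is $\max(G_\alpha-G_\beta)$. Outside $[s_\alpha,s_\beta]$ this difference is at most $\frac12$. Inside it is at most $s_\beta-s_\alpha$, because both densities are at most $1$. So if $s_\beta-s_\alpha\le\frac12$, the overlap is at least $\int\min\{r_\alpha,r_\beta\}\ge\frac12$. The median is continuous in $\beta$, and subdividing gives the first inequality.

For the second, split $\int\sqrt{r_\alpha r_\beta}$ halfway between the medians. By Cauchy--Schwarz and (a), the overlap is at most $\sqrt2\,e^{-(s_\beta-s_\alpha)/4}$. One schedule step therefore moves the median by less than $6$.
\end{proof}

\section{Construction of the Hard Instances and Lower Bound Details}\label{sec:main}

From now on we assume \eqref{eq:hyp}, with $n_0\ge30$. Set
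\[
R=2^n,\qquad N=R^{60},\qquad\Delta=12n,\qquad T=\left\lfloor\frac{\Lambda}{40\sqrt\delta}\right\rfloor,\qquad\sigma=\frac T\Lambda.
\]
By Lemma~\ref{lem:geom},
\begin{equation}\label{eq:par}
2\le\frac1{50\sqrt\delta}\le\sigma\le\frac1{40\sqrt\delta},\qquad\sigma\le T\le\frac\ell{\sqrt\delta}\le\frac R2,\qquad e^{1-\Delta}\le R^{-17}.
\end{equation}

\paragraph{Levels and tags.}
For each \emph{level} $j\in\{0,\dots,T-1\}$, let $I_j$ be the interval of those $u$ with $j\le\sigma s(u)<j+1$, and put $g_\beta(j)=\int_{I_j}p_\beta$. A level is \emph{hidden} if $j/\sigma>\Delta$ and \emph{public} otherwise. A \emph{cell} is a pair $c=(x,j)$, where $x\in[N]$ is its \emph{column}. A \emph{site} is a triple $y=(x,j,z)$, with $z\in[R^9]$ on hidden levels and $z=1$ on public levels.

The first part of the input is a tag $h(c)\in[R^9]$ for each hidden cell. Public cells have $h(c)=1$. A site is \emph{valid} if $z=h(x,j)$. Its \emph{height} $\hgt(y)$ is $j$ if it is valid and $0$ otherwise.

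\paragraph{Prior and likelihood.}
Lemma~\ref{lem:geom} gives $|I_0|\ge1/(2\sigma)$ and $\sum_{j\text{ hidden}}|I_j|\le\frac12e^{1-\Delta}$. Therefore
\[
\eta:=\frac{R^9-1}{|I_0|}\sum_{j\text{ hidden}}|I_j|\le R^{-7}.
\]
Give the site $(x,j,z)$ weight $w=|I_j|/N$ if $j\ge1$, and weight $w=(1-\eta)|I_0|/N$ if $j=0$. These weights do not depend on the input. The invalid sites have total weight $\eta|I_0|$, so for every $j$ the sites of height $j$ have total weight $|I_j|$.

Let $E_j$ be the restriction of $E$ to $I_j$, rescaled affinely to $[0,1)$. These functions have fewer than $|\supp\mu|$ jumps in total. So $[0,1)$ splits into at most $|\supp\mu|$ intervals $\xi$ on which all of them are constant. Let $\Omega$ be the set of pairs $(y,\xi)$, and define
\[
\Pi_0(y,\xi)=w(y)\,|\xi|,\qquad L(y,\xi)=E_{\hgt(y)}(\xi).
\]
Then $|\Omega|\le R^{70}|\supp\mu|$, and $L$ has law exactly $\mu$ for every $h$. The marginal of $\Pi_\beta$ on sites is
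\begin{equation}\label{eq:marg}
\Pi_\beta(y)=w(y)\,\frac{g_\beta(\hgt(y))}{|I_{\hgt(y)}|},
\end{equation}
and the conditional law of $\xi$ depends only on $\beta$ and $\hgt(y)$. In particular the column is uniformly distributed. Call a site \emph{$\beta$-typical} if it is valid and $|j/\sigma-s_\beta|\le\Delta$. By Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:typ}
\Pr_{y\sim\Pi_\beta}[y\text{ is not $\beta$-typical}]\le\eta+e^{1-\Delta}\le R^{-6}.
\end{equation}

\paragraph{The oracle.}
The second part of the input is a pair $\pi=(\pi_1,\pi_2)$ of permutations of $[N]$. The cell $(x,j)$ has six neighbors, $(\pi_1^{\pm1}(x),j)$, $(\pi_2^{\pm1}(x),j)$ and $(x,j\pm1)$. A neighbor that is out of range is replaced by the cell itself. Given a site and one of the six directions, the oracle returns $\bot$ if the site is invalid. Otherwise it returns the valid site of the neighboring cell. The answer is added bitwise to a register, with $\bot$ encoded as the zero string and sites as nonzero strings.

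Call $\pi$ \emph{good} if the $4$-regular multigraph it defines on $[N]$ has second largest adjacency eigenvalue at most $7/2$. Friedman's theorem~\cite{friedman} says that for uniform $\pi$ and fixed $\epsilon>0$, this eigenvalue is at most $2\sqrt3+\epsilon$ with probability tending to $1$. We choose $n_0$ so that at least half of all $\pi$ are good. \emph{Our family consists of all inputs $(\pi,h)$ with $\pi$ good.} The oracle and the qsamples are nevertheless defined for every $\pi$, and the qsamples do not depend on $\pi$.

\begin{lemma}\label{lem:chain}
For every input in the family and every $\beta\in[0,1]$, there is a reversible chain $M_\beta$ on $\Omega$ with stationary distribution $\Pi_\beta$, nonnegative spectrum and gap at least $\delta$. Evaluating $L$, taking a step of $M_\beta$ and taking a step of its quantum walk each cost $O(1)$ queries.
\end{lemma}
The proof is in Appendix~\ref{app}.

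\paragraph{Potentials.}
Consider the task of converting $\ket{\Pi_{\alpha_1}}\cdots\ket{\Pi_{\alpha_m}}$ into $\ket{\Pi_{\beta_1}}\cdots\ket{\Pi_{\beta_k}}$. For $B>0$, a \emph{potential} of size $B$ is a $1$-Lipschitz function $\phi:[0,\infty)\to[0,B]$ that vanishes on $[0,\Delta]$. Let $\phi^+(\beta)$ and $\phi^-(\beta)$ be its maximum and minimum over $|s-s_\beta|\le\Delta$. The \emph{gain} of the task is
\[
\Gamma=\sum_{i=1}^k\phi^-(\beta_i)-\sum_{i=1}^m\phi^+(\alpha_i).
\]
We will show that about $\sigma\Gamma$ queries are necessary, starting with disconnected graphs. An \emph{orbit} of $\pi$ means an orbit of the group generated by $\pi_1$ and $\pi_2$.

\begin{lemma}\label{lem:disc}
Fix $\pi$ with all orbits of size at most $N/R^8$. Let $q,m,k\le R^3$. For any $q$-query algorithm without advice and any potential of size $B$, the fidelity of the output, averaged over uniform $h$, is at most $2R^{(q/\sigma-\Gamma)/B}$.
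\end{lemma}

\begin{proof}
Put $\lambda=(\ln R)/(2B)$, so that $e^{2\lambda B}=R$. For a cell $c=(x,j)$ write $\phi_c=\phi(j/\sigma)$, and say that $c$ lies in the orbit of $x$. Neighboring cells lie in the same orbit, and their values $\phi_c$ differ by at most $1/\sigma$.

Purify the algorithm, and hold each hidden tag in its own register, initially in the uniform superposition $\ket+$. Let $Q_c=\Id-\proj+$ act on the register of $c$. The joint eigenspaces of these projectors are labeled by the set $D$ of cells with $Q_c=1$. Let $\Phi$ be the operator that acts on this eigenspace as the number
\[
\Phi(D)=\sum_{\text{orbits }O}\max\{\phi_c:\ c\in D\text{ lies in }O\},\qquad\max\emptyset=0.
\]
We track $\nu=\|e^{\lambda\Phi}\Psi\|^2$, where $\Psi$ is the joint state. Initially $\nu=1$, and operations that do not involve the tags leave $\nu$ unchanged. We use two facts.
\begin{enumerate}
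\item[(i)] An operator $X$ that commutes with $Q_c$ for all $c\notin U$ is block diagonal, with blocks labeled by $D\setminus U$. On a block where $\Phi$ varies by at most $b$, the norm of $e^{\lambda\Phi}Xe^{-\lambda\Phi}$ is at most $e^{\lambda b}\|X\|$.
\item[(ii)] For a tag $z$, let $\ket{\hat z}$ be the normalized component of $\ket z$ orthogonal to $\ket+$. Then $\proj{\hat z}$ commutes with $Q_c$, and $\|\proj z-\proj{\hat z}\|=R^{-9/2}$.
\end{enumerate}

\emph{Inputs.} Appending a copy of $\ket{\Pi_\alpha}$ is an isometry $\sum_cA_c$, where $A_c$ appends the component of $\ket{\Pi_\alpha}$ on the cell $c$. By \eqref{eq:marg}, this component depends only on $h(c)$, and its squared norm $a_c$ does not depend on $h$. So $A_c$ touches only the tag of $c$ and has norm $\sqrt{a_c}$. Adding $c$ to $D$ changes $\Phi$ by at most $\phi_c$. Different cells give orthogonal states of the new register, so by (i) and \eqref{eq:typ}, $\nu$ is multiplied by at most
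\[
\sum_ca_ce^{2\lambda\phi_c}\le e^{2\lambda\phi^+(\alpha)}(1+R^{-5}).
\]

\emph{Queries.} A query is block diagonal in the queried site $(c,z)$ and the direction, so fix both. Let $c'$ be the neighboring cell. Let $X$ be the unitary that adds the valid site of $c'$ to the answer register. It touches only the tag of $c'$. If $c'=c$, we let $X$ add the queried site, so that it touches no tag.

If $c$ is public, the query is $X$. Here $\phi_{c'}\le1/\sigma$, so conjugating by $e^{\lambda\Phi}$ gives norm at most $e^{\lambda/\sigma}$. If $c$ is hidden, the query is the first of the two unitaries
\[
\mathcal O=\Id+\proj z_c\otimes(X-\Id),\qquad\hat{\mathcal O}=\Id+\proj{\hat z}_c\otimes(X-\Id).
\]
The second commutes with $Q_c$. On blocks with $c\notin D$ it is the identity. On blocks with $c\in D$, adding $c'$ to $D$ changes $\Phi$ by at most $1/\sigma$. So its conjugate has norm at most $e^{\lambda/\sigma}$. The difference $\mathcal O-\hat{\mathcal O}$ has norm at most $2R^{-9/2}$ and touches the tags of a single orbit, so its conjugate has norm at most $2e^{\lambda B}R^{-9/2}=2R^{-4}$. Each query therefore multiplies $\nu$ by at most $e^{2\lambda/\sigma}(1+2R^{-4})^2$.

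\emph{Outputs.} Measure the sites $(c_1,z_1),\dots,(c_k,z_k)$ of the output. Call $i$ \emph{fresh} if no earlier cell lies in the orbit of $c_i$. Let $Y$ be the sum of $\phi_{c_i}$ over fresh $i$ whose site is valid. For a fixed outcome, $e^{\lambda Y}$ acts on the tags as the tensor product, over fresh $i$ with $c_i$ hidden, of
\[
\Id+(e^{\lambda\phi_{c_i}}-1)\proj{z_i}_{c_i}.
\]
These cells lie in distinct orbits, so $\Phi\ge\sum_i\phi_{c_i}Q_{c_i}$, with the sum over the same $i$. The two sides commute. By (ii),
\[
\big\|\big(\Id+(e^{\lambda\phi_c}-1)\proj z\big)e^{-\lambda\phi_cQ_c}\big\|\le1+e^{\lambda B}R^{-9/2}=1+R^{-4},
\]
because the norm is at most $1$ when $\hat z$ replaces $z$. Hence $\|e^{\lambda Y}e^{-\lambda\Phi}\|\le(1+R^{-4})^k$. Averaged over $h$, the algorithm's output satisfies
\[
\bbE_{\rm alg}e^{2\lambda Y}\le(1+R^{-4})^{2k}\,\nu.
\]

Now fix $h$ and measure the target state instead. Given the earlier sites, site $i$ is fresh and $\beta_i$-typical except with probability $kR^{-8}+R^{-6}\le2R^{-5}$. Thus
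\[
\bbE_{\rm target}e^{-2\lambda Y}\le\prod_{i=1}^ke^{-2\lambda\phi^-(\beta_i)}(1+2R^{-4}).
\]
Measurement does not decrease fidelity. If $P$ and $P'$ are the outcome distributions of the algorithm and the target for a fixed $h$, the fidelity is therefore at most
\[
\Big(\sum\sqrt{PP'}\Big)^2\le\bbE_Pe^{2\lambda Y}\ \bbE_{P'}e^{-2\lambda Y}.
\]
Average over $h$ and combine the bounds. The error factors multiply to at most $e^{9/R}\le2$, and $e^{2\lambda(q/\sigma-\Gamma)}=R^{(q/\sigma-\Gamma)/B}$.
\end{proof}

The next theorem transfers this bound to connected graphs. We prove it in Section~\ref{sec:extra}.

\begin{theorem}[Extrapolation]\label{thm:extra}
Let $d,K_0$ be positive integers and $N\ge2^{23}d^{14}K_0^2$. Let $P(\pi)$ be a real polynomial of degree at most $d$ in the indicator variables $[\pi_i(x)=x']$. If $|P(\pi)|\le\epsilon$ whenever all orbits of $\pi$ have size at most $N/K_0$, then $|\bbE_\pi P(\pi)|\le30\epsilon$ for uniform $\pi$.
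\end{theorem}

\begin{lemma}\label{lem:master}
Suppose an algorithm has at most $2R$ input qsamples, at most $2R$ output qsamples, at most $R$ bits of classical advice, $S$ qubits of advice and $q$ queries. Then for any potential of size $B$, its fidelity $\epsilon$ on our family satisfies
\[
\epsilon\le2^{S+2}R^{(q/\sigma-\Gamma)/B}.
\]
\end{lemma}

\begin{proof}
Since $\phi^-(\beta)\le\Lambda$, we have $\sigma\Gamma\le2RT\le R^2$. So the claim is trivial unless $q\le R^2$.

Run $R$ copies of the algorithm, each on its own input qsamples. Give all of them the same uniformly random classical advice, and give each a maximally mixed state as its quantum advice. Every $S$-qubit state is at most $\Id$ as an operator. So this advice-free algorithm has fidelity at least $2^{-R}(2^{-S}\epsilon)^R$ on every input in the family. It makes $Rq\le R^3$ queries, has at most $R^3$ inputs and outputs, and its task has gain $R\Gamma$.

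For arbitrary $\pi$, let $P(\pi)$ be its fidelity averaged over $h$. For fixed $h$, the entries of the query matrix are affine in the variables $[\pi_i(x)=x']$, while the input and target states do not involve $\pi$. As in~\cite{beals}, $P$ is therefore a polynomial of degree at most $d=2R^3$. Take $K_0=R^8$, so that $2^{23}d^{14}K_0^2=2^{37}R^{58}\le N$. Since $P\ge0$ and at least half of all $\pi$ are good, Lemma~\ref{lem:disc} and Theorem~\ref{thm:extra} give
\[
\tfrac12\,2^{-R}(2^{-S}\epsilon)^R\le\bbE_\pi P\le60\,R^{R(q/\sigma-\Gamma)/B}.
\]
Take $R$th roots and use $120^{1/R}\le2$.
\end{proof}

\subsection{Lower Bound for Copying Qsamples}

\begin{theorem}[No amortization]\label{thm:copy}
Assume \eqref{eq:hyp} and let $m,k\le2^n$. An algorithm that is given $\ket{\Pi_1}^{\otimes m}$, $2^n$ bits of classical advice and $S$ qubits of advice, and makes $q$ queries, produces $\ket{\Pi_1}^{\otimes(m+k)}$ on our family with fidelity at most
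\[
2^{\,S+2-n(k-200q\sqrt\delta/\ell)}.
\]
In particular, fidelity $1/2$ requires
\[
q\ge\Big(k-\frac{S+3}n\Big)\frac\ell{200\sqrt\delta}.
\]
\end{theorem}

\begin{proof}
Take $B=\ell/4$ and $\phi(s)=\min\{(s-\Delta)_+,B\}$. Since $s_1-2\Delta\ge\ell/2-24n\ge B$, we have $\phi^+(1)=\phi^-(1)=B$ and $\Gamma=kB$. By \eqref{eq:par}, $q/(\sigma B)\le200q\sqrt\delta/\ell$. Apply Lemma~\ref{lem:master}.
\end{proof}

\subsection{Lower Bound for Moving Qsamples}

Given input temperatures $\alpha_1,\dots,\alpha_m$ and output temperatures $\beta_1,\dots,\beta_k$, assign a source to each output. A source is either an input, used at most once, or the prior $\alpha=0$, used any number of times. Let $W$ be the minimum of $\sum_i\ell(\text{source of }i,\beta_i)$ over all assignments. Annealing each output from its source costs $O(W\delta^{-1/2}\log^2(k\ell))$ walk steps. The next theorem matches this up to the logarithmic factor whenever $W\ge120nk$.

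\begin{theorem}[Earth mover bound]\label{thm:move}
Assume \eqref{eq:hyp} and let $m,k\le2^n$. On our family, converting $\bigotimes_i\ket{\Pi_{\alpha_i}}$ into $\bigotimes_i\ket{\Pi_{\beta_i}}$ with fidelity $1/2$ requires
\[
q\ge\frac{W-60nk}{120\sqrt\delta}
\]
queries, even with $2^n$ bits of classical advice.
\end{theorem}

\begin{proof}
We may assume $W>60nk$. Place sources on the line at $s_{\alpha_1},\dots,s_{\alpha_m}$, and $k+1$ further sources at $0$. Match the points $b_i=s_{\beta_i}$ to distinct sources $a_i$ so as to minimize $W'=\sum_i|b_i-a_i|$. Lemma~\ref{lem:geom}(c) and $s_0\ge0$ give $W'\ge(W-k)/2$.

By linear programming duality for the assignment problem, there are prices $\tau_a\ge0$ that vanish on unused sources, such that $a_i$ minimizes $\tau_a+|b_i-a|$ for every $i$. Put $\psi(s)=\min_a(\tau_a+|s-a|)$. This function is nonnegative and $1$-Lipschitz. It vanishes at every unused source, and hence at $0$. Also $\psi(b_i)=\tau_{a_i}+|b_i-a_i|\ge\psi(a_i)+|b_i-a_i|$, so
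\[
\psi(b_i)-\psi(a_i)=|b_i-a_i|.
\]
Let $U=\bigcup_i[\psi(a_i),\psi(b_i)]$, and replace $\psi(s)$ by the length of $U\cap[0,\psi(s)]$. The new function is still nonnegative and $1$-Lipschitz, still vanishes at the unused sources and still satisfies the displayed identity. In addition it is at most $W'$. Summing the identity gives
\[
\sum_i\psi(s_{\beta_i})-\sum_i\psi(s_{\alpha_i})=W'.
\]

Now $\phi=(\psi-\Delta)_+$ is a potential of size $B=W'$, with $\phi^+(\alpha)\le\psi(s_\alpha)$ and $\phi^-(\beta)\ge\psi(s_\beta)-2\Delta$. So $\Gamma\ge W'-24nk$. Lemma~\ref{lem:master} with $S=0$ and $\epsilon\ge1/2$ gives
\[
q/\sigma\ge\Gamma-3W'/n\ge0.9\,W'-24nk\ge0.45\,(W-60nk).
\]
The claim follows from \eqref{eq:par}.
\end{proof}

\subsection{Classical Sampling on the Same Instances}

\begin{theorem}\label{thm:classical}
Assume \eqref{eq:hyp} and let $k\le2^n$. For any $\beta_1,\dots,\beta_k\in[0,1]$, a classical algorithm samples from $\Pi_{\beta_1}\times\dots\times\Pi_{\beta_k}$ on our family, to total variation distance $2^{-n}$, with $\ell/\sqrt\delta+O(kn)$ queries.
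\end{theorem}

\begin{proof}
Climb one column from level $0$ and record its valid sites. This takes fewer than $T$ queries. To sample at $\beta$, draw $j$ from $g_\beta$, which is known. From the recorded site at level $j$, take $O(n)$ steps of the lazy walk within that level. The walk has constant gap and $N=2^{60n}$, so the final column is within $R^{-3}$ of uniform. Then draw $\xi$ from its conditional law. By \eqref{eq:marg}, the result is within $R^{-3}+\eta$ of $\Pi_\beta$. Repeat with fresh randomness for each sample.
\end{proof}

\section{Extrapolating from Disconnected Graphs}\label{sec:extra}

Here we prove Theorem~\ref{thm:extra}. Ambainis, Childs and Liu~\cite{acl} showed that expectations over a random graph with $K$ components are close to rational functions of $K$ with no pole at zero. Their model has an additive error that is independent of $\epsilon$. We use a model with exact formulas, and we remove the pole by a cumulant expansion of the kind used by F\'eray~\cite{feray}. We begin with a standard consequence of Markov's inequality.

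\begin{lemma}\label{lem:markov}
Let $f=f_1/f_2$, where $f_1,f_2$ are real polynomials of degree at most $D\ge1$. Let $I$ be a closed interval at distance at least $D|I|$ from all zeros of $f_2$. If every point of $I$ is within $|I|/(4D^2)$ of a finite set $X\subseteq I$, then $\max_I|f|\le2e\max_X|f|$.
\end{lemma}

\begin{proof}
Markov's inequality gives $\max_I|f_1'|\le2D^2\max_I|f_1|/|I|$. Hence $\max_I|f_1|\le2\max_X|f_1|$. On $I$, the value of $|f_2|$ varies by a factor of at most $(1+1/D)^D\le e$.
\end{proof}

Given sizes $t_1,\dots,t_K\ge2d$ with sum $N$, partition $[N]$ uniformly at random into blocks of these sizes. Then choose $\pi_1,\pi_2$ uniformly among the permutations that preserve every block. Let $\bar P(t_1,\dots,t_K)$ be the resulting expectation of $P$.

A monomial of $P$ that is not identically zero prescribes at most $d$ values of $\pi_1$ and $\pi_2$. View it as a graph with edges of two types, and number its connected components $1,\dots,\kappa$, where $\kappa\le d$. For $C\subseteq[\kappa]$, let $v(C)$, $e_1(C)$ and $e_2(C)$ count the vertices and the edges of each type in the components indexed by $C$. Write $(t)_a=t(t-1)\cdots(t-a+1)$, and define
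\[
\chi_t(C)=\frac{(t)_{v(C)}}{(t)_{e_1(C)}\,(t)_{e_2(C)}}.
\]
Each component must lie inside one block. The expectation of the monomial is therefore
\begin{equation}\label{eq:mono}
\frac1{(N)_{v([\kappa])}}\sum_{\omega:[\kappa]\to[K]}\ \prod_{i=1}^K\chi_{t_i}\big(\omega^{-1}(i)\big).
\end{equation}
This formula extends $\bar P$ to real sizes. When all the sizes equal $t$, the sum in \eqref{eq:mono} becomes
\[
\Sigma(K,t)=\sum_{\mathcal P}(K)_{|\mathcal P|}\prod_{C\in\mathcal P}\chi_t(C),
\]
where $\mathcal P$ ranges over the set partitions of $[\kappa]$. This is a polynomial in $K$. Thus there is a rational function $\rho$ with $\rho(K)=\bar P(N/K,\dots,N/K)$, and $\rho(1)=\bbE_\pi P$.

\begin{lemma}\label{lem:pole}
The function $\rho(K)\prod_{1\le i<d}(N-iK)^d$ is a polynomial of degree at most $d^2+2d$.
\end{lemma}

\begin{proof}
It suffices to treat $\Sigma(K,N/K)$ for one monomial. Each term of $\Sigma$ has at most $d$ linear factors $t-i=(N-iK)/K$ in its denominator, with $0\le i<d$. So the only possible poles are $K=0$ and the points $N/i$, the latter with multiplicity at most $d$. As $K\to\infty$, each $\chi_{N/K}(C)$ is $O(K)$, so $\Sigma(K,N/K)=O(K^{2d})$. It remains to rule out a pole at $K=0$, which corresponds to $t\to\infty$.

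For $J\subseteq[\kappa]$ with $|J|\ge2$, define $f_J(t)$ by
\[
1+f_J=\prod_{C\subseteq J}\chi_t(C)^{(-1)^{|J\setminus C|}}.
\]
By M\"obius inversion, $\chi_t(C)=\prod_{i\in C}\chi_t(\{i\})\prod_{J\subseteq C,\,|J|\ge2}(1+f_J)$. For large $t$,
\[
\ln(t)_a=a\ln t-\sum_{b\ge1}\frac1{b\,t^b}\sum_{0\le i<a}i^b,
\]
and the inner sum is a polynomial in $a$ of degree $b+1$. The counts $v(C),e_1(C),e_2(C)$ are linear in the indicator vector of $C$. The alternating sum over $C\subseteq J$ annihilates polynomials of degree less than $|J|$ in this vector. So in $\ln(1+f_J)$ the $\ln t$ term and all terms with $b+1<|J|$ cancel, and $f_J=O(t^{1-|J|})$.

For a positive integer $K$, the product in \eqref{eq:mono} contains the factor $1+f_J$ exactly when $\omega$ is constant on $J$. Expanding these factors and summing over $\omega$ gives
\[
\Sigma(K,t)=\prod_{i=1}^\kappa\chi_t(\{i\})\ \sum_{\mathcal H}K^{\operatorname{comp}(\mathcal H)}\prod_{J\in\mathcal H}f_J(t).
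\]
Here $\mathcal H$ ranges over hypergraphs on $[\kappa]$ with edges of size at least two, and $\operatorname{comp}(\mathcal H)$ counts connected components, including isolated vertices. Both sides are polynomials in $K$, so the identity holds for all real $K$.

A connected graph has $v-e_1-e_2\le1$, so $\chi_t(\{i\})=O(t)$. Put $t=N/K$ and let $K\to0^+$. The term of $\mathcal H$ is $O(K^a)$ with
\[
a=-\kappa+\operatorname{comp}(\mathcal H)+\sum_{J\in\mathcal H}(|J|-1)\ge0,
\]
since an edge $J$ lowers the number of components by at most $|J|-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Put $D=4d^2$ and $K_1=9D^2K_0$. The hypothesis implies $N\ge6D^3K_1^2$.

First fix an integer $K\in[2K_0,K_1]$. Let $b=N-(K-1)a$, and consider $f(a)=\bar P(a,\dots,a,b)$ on $I=[N/K-4D^2,\,N/K]$. For integers $a\in I$, all the block sizes lie between $2d$ and $2N/K\le N/K_0$, so $|f(a)|\le\epsilon$. By \eqref{eq:mono}, $f$ is a rational function with denominator $((a)_d(b)_d)^d$ and numerator of degree at most $2d^2+2d\le D$. The zeros of the denominator are $a=i$ and $a=(N-i)/(K-1)$ for $0\le i<d$. Their distance from $I$ is at least $N/K^2-4D^2-d\ge4D^3=D|I|$. Lemma~\ref{lem:markov} gives
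\[
|\rho(K)|=|f(N/K)|\le2e\,\epsilon.
\]

Next apply Lemma~\ref{lem:markov} to $\rho$ on $I=[1,K_1]$, with $X$ the set of integers in $[2K_0,K_1]$. Every point of $I$ is within $2K_0\le|I|/(4D^2)$ of $X$. By Lemma~\ref{lem:pole} the degrees are at most $D$, and the zeros of the denominator are at distance at least $N/d-K_1\ge D|I|$ from $I$. Hence $|\rho(1)|\le4e^2\epsilon\le30\epsilon$.
\end{proof}

\section{Discussion and Applications}\label{sec:disc}

\subsection{Applications to Bayesian Inference}

\paragraph{Optimality of the Harrow--Wei bound.}
Let $\mu$ be the binomial distribution with $F$ fair trials, so that $0\le L\le F$. Then $(\ln Z)''$ lies between $F/6$ and $F/4$ on $[0,1]$, and
\[
\frac{F(\alpha-\beta)^2}{48}\le-\ln\braket{\Pi_\alpha|\Pi_\beta}\le\frac{F(\alpha-\beta)^2}{32}.
\]
Hence $\ell=\Theta(\sqrt F)$. Suppose $\delta\le10^{-4}$ and $F\ge C\log^2(1/\delta)$ for a large constant $C$, and take $n=\lfloor\ell/200\rfloor$. Theorem~\ref{thm:copy} shows that $k$ qsamples need $\Omega(k\sqrt{F/\delta})$ queries, for all $k$ up to $2^{\Omega(\sqrt F)}$. So in this range the Bayesian algorithm of~\cite{hw} is optimal up to logarithmic factors, and so is running it $k$ times.

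\paragraph{One qsample at each temperature.}
Let $0=\beta_0<\dots<\beta_\ell=1$ be a shortest schedule. Then $\ell(0,\beta_i)=i$, so preparing $\ket{\Pi_{\beta_1}}\cdots\ket{\Pi_{\beta_\ell}}$ from nothing has $W=\ell(\ell+1)/2$. Under \eqref{eq:hyp}, Theorem~\ref{thm:move} gives $q\ge\ell^2/(600\sqrt\delta)$. This confirms the estimate in~\cite[Section 5.2]{hw}.

\paragraph{Data structures.}
A qsample of our instances can be stored in $70n$ qubits, since the register holding $\xi$ can be uncomputed and restored with $O(1)$ queries. An $S$-qubit memory can therefore replace $\lfloor S/70n\rfloor$ annealing runs. Theorem~\ref{thm:copy} shows that no other use of the memory lowers the cost below that of $k-(S+3)/n$ runs, up to constant and logarithmic factors per run. A classical data structure of up to $2^n$ bits gives no saving beyond such factors, even if it contains a list of posterior samples.

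\subsection{Role of the Assumptions}

Some lower limit on the schedule length is necessary. If $L\le F$, amplitude amplification from the prior prepares $\ket{\Pi_1}$ with $O(e^{F/2})$ evaluations of $L$, however small $\delta$ is. Some upper limit on $k$ is necessary too, because qsamples cost no queries once the whole oracle has been read. We have not optimized the constants in \eqref{eq:hyp}.

The hard instances are built for the purpose. They show that the partition function and the gap do not suffice for a faster algorithm. They do not exclude faster algorithms for particular chains with further structure, such as those of~\cite{hts}.

\subsection{Conclusion}

Under \eqref{eq:hyp}, the black-box cost of a qsample is the schedule length divided by $\sqrt\delta$, up to logarithmic factors, for every partition function. This cost is paid again for each copy, even when classical samples have become cheap. An algorithm that consumes qsamples thus has good reason to restore them after use, as the nondestructive procedures of~\cite{hw,ch} do. It would be interesting to know whether the same behavior occurs for a natural family of chains, or for explicit chains under a cryptographic assumption.

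\appendix
\section{Bounding the Spectral Gap and Implementing the Walk}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $\beta$, and write $g=g_\beta$ and $H=H_\beta$. Define a chain $M'$ on sites as follows.
\begin{itemize}
\item From a valid site $y$, propose the neighboring valid site $y'$ in each of the six directions with probability $1/16$, and accept with probability $\min\{1,\Pi_\beta(y')/\Pi_\beta(y)\}$.
\item From the level-$0$ site $y$ of a column, also move to each invalid site $y'$ of that column with probability $w(y')/(16w(y))$. These probabilities sum to $\eta/(16(1-\eta))$.
\item From an invalid site, move to the level-$0$ site of its column with probability $1/16$.
\end{itemize}
With the remaining probability, which is at least $1/2$, stay in place. By \eqref{eq:marg}, $M'$ is reversible with respect to the marginal of $\Pi_\beta$, and its spectrum is nonnegative. Set
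\[
M_\beta\big((y,\xi),(y',\xi')\big)=M'(y,y')\,\Pi_\beta(\xi'\mid y').
\]
This chain is reversible with respect to $\Pi_\beta$ and has the same nonzero eigenvalues as $M'$.

\emph{The chain on levels.} Consider the chain on $\{0,\dots,T-1\}$ with stationary distribution $g$ and flow $\min\{g(j-1),g(j)\}/16$ across the edge $\{j-1,j\}$. For $i\in\{j-1,j\}$, we have $r_\beta\ge H\ge H(j/\sigma)-g(i)$ throughout level $i$. Integrating over this level gives $g(i)\ge H(j/\sigma)/(\sigma+1)$. So the flow across the edge is at least $H(j/\sigma)/(24\sigma)$.

Let $j_*$ be the level that contains $s_\beta$, and let $A$ be a set of levels that omits $j_*$. If $j$ is the least element of $A$ above $j_*$, then the edge $\{j-1,j\}$ leaves $A$, and the part of $A$ above $j_*$ has mass at most $H(j/\sigma)$. The same reasoning applies below $j_*$. So the flow out of $A$ is at least $g(A)/(24\sigma)$. Every cut has a side that omits $j_*$, so the conductance is at least $1/(24\sigma)$. Cheeger's inequality~\cite{sj} says that the gap is at least half the square of the conductance, which is $1/(1152\sigma^2)$.

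\emph{The chain on sites.} Take as a reference the chain on valid sites obtained by setting $\eta=0$. Its stationary distribution is $g(j)/N$. Its generator is the sum of the generator on levels and a generator on columns with gap at least $(4-\frac72)/16=1/32$. So its gap is at least $1/(1152\sigma^2)$.

Let $f$ be a function on sites. Let $\bar f$ and $V$ be its mean and variance under the reference distribution. Split the Dirichlet form of $M'$ at $f$ as $\mathcal E_1+\mathcal E_2$, where $\mathcal E_1$ comes from the edges between valid sites. The flows of $M'$ on these edges are at least $1-\eta$ times the reference flows, so $V\le1152\sigma^2\mathcal E_1/(1-\eta)$.

The valid sites contribute at most $V$ to $\bbE_{\Pi_\beta}(f-\bar f)^2$. The invalid sites of a column have total probability $\eta g(0)/N$. Comparing each with the level-$0$ site of its column shows that they contribute at most $32\mathcal E_2+2\eta V$. Therefore
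\[
\operatorname{Var}_{\Pi_\beta}f\le(1+2\eta)V+32\mathcal E_2\le1600\sigma^2(\mathcal E_1+\mathcal E_2).
\]
By \eqref{eq:par}, the gap is at least $\delta$.

\emph{Implementation.} One query decides whether a site is valid, and so determines its height and $L$. A step of the quantum walk uses a constant number of calls to a unitary, and its inverse, that maps
\[
\ket\theta\ket0\mapsto\ket\theta\sum_{\theta'}\sqrt{M_\beta(\theta,\theta')}\ket{\theta'}.
\]
For a site not at level $0$, query the six directions, prepare the superposition over $y'$ from the answers, and uncompute the answers.

At level $0$ there is an extra branch, of known amplitude, which holds the invalid sites of the column with amplitudes proportional to $\sqrt w$. The same superposition over all hidden sites of the column is a known state, and its invalid part has the known probability $1-R^{-9}$. Exact amplitude amplification~\cite{bhmt} therefore prepares this branch with $O(1)$ queries. The two branches occupy different levels, so the qubit that distinguishes them can be erased.

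Finally compute $\hgt(y')$, prepare the superposition over $\xi'$, and uncompute the height. A classical step is carried out in the same way, with one query to accept or reject a proposed invalid site.
\end{proof}

\end{document}
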